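# The Lovász Hinge Is an Optimal Reduction from Structured to Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each of $k$ binary outputs can be learned agnostically on its own, while errors are judged jointly by a submodular set function $f$. We determine exactly what an efficient learner can achieve with oracle access to the $k$ hypothesis classes. The optimal approximation factor is $\max_A 2\bar f_A/f(A)$, where $\bar f_A$ is the average of $f$ over subsets of $A$. It equals $1$ only when $f$ is modular. Minimizing the Lovász hinge attains this factor, and any learner that does better, convex or not, needs exponentially many examples or oracle calls. The factor disappears precisely when the learner can simulate the reports of the structured abstain problem. More generally, for every loss on $k$ binary outputs, and for oracles that train any $t$ outputs jointly, an explicit convex surrogate is optimal among all oracle-efficient learners.

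## 1 Introduction

In image segmentation, multilabel tagging and other structured prediction tasks, a model makes $k$ binary predictions and is charged for its set of mistakes as a whole. When the charge is a submodular function $f$, a standard training objective is the Lovász hinge (Yu and Blaschko, 2020; Berman et al., 2018), a convex surrogate with one score per output. Finocchiaro, Frongillo and Nueve (2022, 2025) proved that this surrogate misses its intended target for every non-modular $f$. What it solves instead is the *structured abstain problem*, in which some outputs may be left undecided.

One could conclude that the hinge is the wrong tool, and that abstention is an artifact of convexity. Known impossibility results do not settle the matter, since they bound the dimension of convex surrogates and leave other methods open (Ramaswamy and Agarwal, 2016; Zhang, 2026). Convexity, however, is only a means to efficient learning. The underlying question is what *any* efficient learner can achieve, given that it knows how to fit each output.

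We study this question in the oracle model. The learner can minimize empirical error over each of $k$ binary classes $H_1,\dots,H_k$, and must compete with the best predictor in their product under the joint loss. There is no statistical obstacle, as the product is learnable whenever its factors are (Raman et al., 2024). Yet classical reductions (Allwein et al., 2000; Beygelzimer et al., 2009) rely on small error or small Bayes regret on the binary problems they create, which an agnostic learner cannot promise. Boosting and omniprediction do compete with a class, but for convex losses (Mason et al., 1999; Gopalan et al., 2022). To our knowledge, the optimal guarantee was not known for any non-modular $f$, even with $k=2$.

We first show that the Lovász hinge reduces the structured abstain problem to $O(\log k/\epsilon^2)$ rounds of binary classification (§3). We then prove an unconditional converse: a learner can efficiently match the best predictor in the product only if it can simulate every abstain report (§4). Together these results give the exact approximation factor without abstention, along with one link that attains it for all $f$ (§5). The factor is $2-2^{1-k}$ for the 0-1 loss and $2k/(k+1)$ for the Jaccard loss. Finally, we show that convex surrogates are optimal for all losses and for oracles of every order (§6).

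Our lower bounds are for oracle and statistical query learners. They do not exclude other algorithms that exploit the description of a particular class.

## 2 Background

### 2.1 Notation

Labels lie in $\mathcal Y=\{-1,1\}^k$ and abstain reports in $\mathcal V=\{-1,0,1\}^k$. We write $\odot$ for the coordinatewise product, $\mathbb 1_S$ for the indicator vector of $S\subseteq[k]$, and $\{u<c\}$ for $\{i: u_i<c\}$.

A discrete loss is a map $\ell:\mathcal R\times\mathcal Y\to\mathbb R_+$ with $\mathcal R$ finite. For $p\in\Delta_{\mathcal Y}$, let $\ell(r;p)=\mathbb E_{Y\sim p}\,\ell(r,Y)$. The *Bayes risk* is $\underline\ell(p)=\min_r\ell(r;p)$. For a randomized report $\sigma\in\Delta_{\mathcal R}$, let $\ell(\sigma,y)=\mathbb E_{r\sim\sigma}\,\ell(r,y)$.

### 2.2 Submodular losses and the Lovász hinge

Let $\mathcal F_k$ be the set of increasing submodular functions $f:2^{[k]}\to\mathbb R$ with $f(\varnothing)=0$. The Lovász extension of $f$ is $F(c)=\int_0^\infty f(\{c>s\})\,ds$ for $c\in\mathbb R^k_+$.

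Sort the coordinates of $c$ in decreasing order, breaking ties by index, and let $P_i$ be the set of indices preceding $i$. The *greedy vector* is $w_i(c)=f(P_i\cup\{i\})-f(P_i)$. It is nonnegative, sums to $f([k])$, and satisfies (Lovász, 1983; Bach, 2013)
$$F(c)=\langle w(c),c\rangle,\qquad F(c')\ge\langle w(c),c'\rangle\quad\text{for all }c'\in\mathbb R^k_+.\tag{1}$$

We allow the set function to depend on the label. Thus $f=(f_y)_{y\in\mathcal Y}$ is a family in $\mathcal F_k$, scaled so that $f_y([k])\le1$. Writing $f\in\mathcal F_k$ means that all $f_y$ coincide. The target loss, the Lovász hinge and the structured abstain loss are
$$\ell^f(r,y)=f_y(\{r\odot y<0\}),\qquad L^f(u,y)=F_y\big((\mathbb 1-u\odot y)_+\big),$$
$$\ell^f_{\rm abs}(v,y)=f_y(W)+f_y(W\cup A),\qquad\text{where } W=\{v\odot y<0\},\ A=\{v=0\}.$$
On reports $r\in\mathcal Y$, both $L^f$ and $\ell^f_{\rm abs}$ equal $2\ell^f$.

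Define the threshold link $\psi_\theta:[-1,1]^k\to\mathcal V$ by $\psi_\theta(u)_i=\operatorname{sign}(u_i)$ if $|u_i|>\theta$, and $0$ otherwise. The next lemma restates the affine decomposition of Finocchiaro et al. (2022).

**Lemma 1.** *If $\theta$ is uniform on $[0,1]$, then $\mathbb E\,\ell^f_{\rm abs}(\psi_\theta(u),y)=L^f(u,y)$ for all $u\in[-1,1]^k$ and $y\in\mathcal Y$.*

*Proof.* Both sides equal $\int_0^1\big[f_y(\{u\odot y<-\theta\})+f_y(\{u\odot y<\theta\})\big]\,d\theta$. ∎

### 2.3 Running examples

Modular $f$ gives weighted Hamming loss. The function $f_{0\text{-}1}$, equal to $1$ on every nonempty set, gives the 0-1 loss on $2^k$ classes. The family $f_y(S)=|S|/|S\cup\{y=1\}|$, with $0/0=0$, gives the Jaccard loss, which is one minus intersection over union (Berman et al., 2018).

For $f\in\mathcal F_k$ and $A\subseteq[k]$, let $\bar f_A=2^{-|A|}\sum_{S\subseteq A}f(S)$, and let $\bar f=\bar f_{[k]}$. Finocchiaro et al. (2022, §4) show that
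$$2\bar f\ge f([k]),\quad\text{with equality if and only if $f$ is modular.}\tag{2}$$

### 2.4 Learning with optimization oracles

An *instance* consists of a set $\mathcal X$, classes $H_1,\dots,H_k\subseteq\{-1,1\}^{\mathcal X}$ of VC dimension at most $d$, and a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. We make the usual measurability assumptions. For a loss $\ell$ with reports in $\mathcal Y$, let
$$\mathrm{opt}_\ell=\inf_{h\in H_1\times\cdots\times H_k}\mathbb E\,\ell(h(X),Y).$$

**Definition 2.** An *oracle of order $t$* takes a set $S\subseteq[k]$ with $|S|\le t$, points $x_1,\dots,x_n$, and costs $c_1,\dots,c_n:\{-1,1\}^S\to\mathbb R$. It returns $h_S\in\prod_{i\in S}H_i$ minimizing $\sum_j c_j(h_S(x_j))$.

Order $1$ is weighted empirical risk minimization for a single output. A *learner* draws examples from $\mathcal D$, calls the oracle, and may evaluate the returned hypotheses freely. It then produces a report $\hat r$ for a fresh point $X$. It may be randomized and improper, and it may call the oracle after seeing $X$.

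We let the learner be scored by a loss $\ell'$ different from the benchmark loss $\ell$. This covers both approximation and enlarged report sets.

**Definition 3.** A discrete loss $\ell'$ *competes with $\ell$ at order $t$* if some learner with an oracle of order $t$, given $d$ and $\epsilon$, uses $\mathrm{poly}(d,1/\epsilon)$ examples and calls, and satisfies $\mathbb E\,\ell'(\hat r,Y)\le\mathrm{opt}_\ell+\epsilon$ on every instance. A factor $\alpha$ is *achievable* for $\ell$ if $\ell/\alpha$ competes with $\ell$.

We pass between Bayes risks and randomized reports using the following form of the minimax theorem. Gopalan et al. (2026) give a related characterization of optimal rounding factors between losses.

**Lemma 4.** *Let $a\in\mathbb R^{\mathcal Y}$. Some $\sigma$ satisfies $\ell'(\sigma,y)\le a_y$ for all $y$ if and only if $\underline{\ell'}(p)\le\langle p,a\rangle$ for all $p\in\Delta_{\mathcal Y}$.*

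*Proof.* Apply the minimax theorem to the matrix $(\ell'(r,y)-a_y)_{r,y}$. ∎

## 3 Lovász hinge reduces structured abstention to binary classification

The greedy vector splits a joint loss into one weight per output, so it can drive a boosting procedure. The weights must change slowly between rounds, which we arrange by smoothing. See Appendix A for all omitted proofs.

### 3.1 Smoothing the Lovász extension

Let $\xi\in\mathbb R^k_+$ have independent exponential coordinates of rate $\eta$, and define
$$\Phi_y(c)=\mathbb E\,F_y(c+\xi),\qquad \bar w^y(c)=\mathbb E\,w^y(c+\xi).$$
This is the perturbation of Kalai and Vempala (2005); see Hazan and Kale (2012) for perturbed leaders in submodular minimization. Submodularity lets us pay for the shift of only one coordinate at a time.

**Lemma 5.** *We have $F_y\le\Phi_y$ and $\Phi_y(0)\le(1+\ln k)/\eta$. Moreover, for all $c\in\mathbb R^k_+$ and $b\in\{0,1\}^k$,*
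$$\Phi_y(c+b)-\Phi_y(c)\le e^\eta\langle\bar w^y(c),b\rangle .$$

### 3.2 The reduction

An *agnostic learner* for $H_i$ with accuracy $\delta$ returns a binary classifier whose expected error exceeds the best in $H_i$ by at most $\delta$. The classifier need not lie in $H_i$. One call to an oracle of order $1$ on $O(d/\delta^2)$ examples gives such a learner.

Given $\epsilon\in(0,1]$, set $\eta=\epsilon/6$, $\delta=\epsilon/(6k)$ and $T=\lceil18(1+\ln k)/\epsilon^2\rceil$. We build predictors $h^1,\dots,h^T:\mathcal X\to\mathcal Y$. Let $c^s_i(x,y)$ count the rounds $s'\le s$ with $h^{s'}_i(x)\ne y_i$.

In round $s$, we obtain $h^s_i$ by running the $i$th agnostic learner, with accuracy $\delta$, on examples generated as follows.

1. Draw fresh $(x,y)\sim\mathcal D$ and $\xi$, and let $w=w^y(c^{s-1}(x,y)+\xi)$.
2. Output $(x,y_i)$ with probability $(1+w_i)/2$, and $(x,-y_i)$ otherwise.

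Encoding weights as label noise follows Kalai and Kanade (2009). The final report is $\hat v=\psi_\theta(u(X))$, where $u=\frac1T\sum_s h^s$ and $\theta$ is uniform on $[0,1]$.

**Theorem 6.** *For every family $f$ and every instance, $\frac12\,\mathbb E\,\ell^f_{\rm abs}(\hat v,Y)\le\mathrm{opt}_{\ell^f}+\epsilon$.*

*Proof.* Fix $h^*\in\prod_iH_i$. Condition on the first $s-1$ rounds, and write $\bar w=\bar w^Y(c^{s-1}(X,Y))$. On the $i$th binary problem, a classifier $g$ has error
$$\mathbb E\big[(1-\bar w_i)/2+\bar w_i\mathbf 1\{g(X)\ne Y_i\}\big].$$
The first term does not depend on $g$. Let $b^s$ and $b^*$ be the indicator vectors of the mistakes of $h^s$ and $h^*$ on $(X,Y)$. Summing the $k$ learning guarantees and applying eq. (1),
$$\mathbb E\langle\bar w,b^s\rangle\le\mathbb E\langle\bar w,b^*\rangle+k\delta\le\mathbb E\,\ell^f(h^*(X),Y)+k\delta .$$
Take the infimum over $h^*$. Since $c^s=c^{s-1}+b^s$, Lemma 5 telescopes to
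$$\frac1T\,\mathbb E\,F_Y(c^T)\le\frac{1+\ln k}{\eta T}+e^\eta(\mathrm{opt}_{\ell^f}+k\delta)\le\mathrm{opt}_{\ell^f}+\epsilon ,$$
where we used $\mathrm{opt}_{\ell^f}\le1$ and $e^\eta\le1+\epsilon/3$. Finally, $c^T/T=(\mathbb 1-u(X)\odot Y)/2$, so the left side is $\frac12\mathbb E\,L^f(u(X),Y)$. Lemma 1 completes the proof. ∎

The reduction makes $kT$ calls to binary learners. Each example it generates costs $k$ evaluations of $f_y$ and at most $kT$ evaluations of earlier classifiers. It is therefore polynomial in $k$ as well as in $d$ and $1/\epsilon$.

## 4 Necessity of abstention

### 4.1 Hiding a good predictor behind a mask

An oracle of order $t$ examines $t$ outputs at a time. To defeat it, we hide a predictor that is good as a whole, but any $t$ of whose outputs carry no information about the label.

**Definition 7.** A *mask of order $t$* is a distribution $\mu$ of pairs $(Z,Y)\in\mathcal Y\times\mathcal Y$ such that $Z_S$ is independent of $Y$ whenever $|S|\le t$.

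Limited independence plays a similar role in constraint satisfaction (Austrin and Mossel, 2009; Feldman et al., 2015). Hazan and Koren (2016) proved exponential lower bounds for optimization oracles in online learning.

**Theorem 8.** *Let $\mu$ be a mask of order $t$ with label marginal $p$, let $\ell$ be any loss with reports in $\mathcal Y$, and let $\ell'$ take values in $[0,B]$. For every $d\ge1$ and every learner using at most $m$ examples and $Q$ calls to an oracle of order $t$, there is an instance with $|\mathcal X|,|H_i|\le2^d$ on which*
$$\mathbb E\,\ell'(\hat r,Y)-\mathrm{opt}_\ell\ \ge\ \underline{\ell'}(p)-\mathbb E_\mu\,\ell(Z,Y)-B\,\frac{m+tQ^2}{2^d}.$$

The difficulty is that different calls may examine different outputs, and together these outputs do depend on the label. We handle this by comparing with a run from which the hidden predictor has been removed.

*Proof.* Let $N=2^d$ and $\mathcal X=[N]$. For $j\in[N]$ and $x\in\mathcal X$, draw $h^j(x)\in\mathcal Y$ independently from the law of $Z$. Put $H_i=\{h^j_i:j\in[N]\}$, which has VC dimension at most $d$. On a call with set $S$, the oracle selects the lexicographically first minimizing tuple of indices $(j_i)_{i\in S}$.

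Draw $J\in[N]$ uniformly. The distribution $\mathcal D$ is that of $(X,\lambda(X))$, with $X$ uniform and $\lambda:\mathcal X\to\mathcal Y$ a random table. We generate the table in one of two ways, independently over $x$.

- In the *planted* experiment, $\lambda(x)$ has the conditional law of $Y$ given $Z=h^J(x)$.
- In the *null* experiment, $\lambda(x)\sim p$ independently of everything else.

In either experiment, the *censored run* is the run of the learner with the same examples, test point and coins, but with an oracle that minimizes only over tuples avoiding $J$. We stop it after $Q$ calls if necessary, with an arbitrary report. The censored run is determined by
$$\Omega=\big(J,\ (h^j)_{j\ne J},\ \lambda,\ \text{sample points},\ \text{test point},\ \text{coins}\big).$$
Let $E_q$ be the event that the censored run makes a $q$th call, and that the true oracle's answer to this call contains $J$. The true and censored runs agree until the first $q$ for which $E_q$ occurs.

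*Null experiment.* If some $E_q$ occurs, then an answer in the true run contains $J$. The true run is independent of $J$, and its answers contain at most $tQ$ indices. Hence $\Pr_{\rm null}(E_q)\le tQ/N$ for every $q$.

*Planted experiment.* Fix $S$ with $|S|\le t$. The event that $E_q$ occurs with set $S$ is determined by $(\Omega,h^J_S)$. By the mask property, the table $h^J_S$ is independent of $\Omega$ in the planted experiment, just as it is in the null experiment. So $(\Omega,h^J_S)$ has the same law in both. Summing over $S$ gives $\Pr_{\rm planted}(E_q)=\Pr_{\rm null}(E_q)$. By a union bound, the two runs in the planted experiment differ with probability at most $tQ^2/N$.

*Comparing risks.* With probability at least $1-m/N$, the test point $X$ is not a sample point. On that event, the censored report is independent of $\lambda(X)\sim p$. The expected loss of the true run in the planted experiment is therefore at least $\underline{\ell'}(p)-B(m+tQ^2)/N$.

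On the other hand, $h^J\in\prod_iH_i$, so the expectation of $\mathrm{opt}_\ell$ is at most $\mathbb E_\mu\,\ell(Z,Y)$. The claimed inequality thus holds on average over planted instances, and hence for one of them. ∎

The proof never uses the additive form of the objective in Definition 2. It applies equally to an oracle that minimizes an arbitrary function of $h_S$.

When $\gamma=\underline{\ell'}(p)-\mathbb E_\mu\,\ell(Z,Y)$ is positive, accuracy $\epsilon=\gamma/2$ requires $m+tQ^2\ge\gamma2^d/(2B)$. We then say that *exponential resources are required*.

### 4.2 Abstain reports are masks

Each abstain report describes a predictor that is entirely right or entirely wrong on the abstain set, according to a fair coin. No single output of such a predictor reveals anything about the label. This observation yields the converse of Theorem 6.

**Theorem 9.** *For every family $f$ and every discrete loss $\ell'$, the following are equivalent.*

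1. *$\ell'$ competes with $\ell^f$ at order $1$.*
2. *For every $v\in\mathcal V$, there is a randomized report $\sigma_v$ with $\ell'(\sigma_v,y)\le\frac12\ell^f_{\rm abs}(v,y)$ for all $y\in\mathcal Y$.*

*When they fail, exponential resources are required.*

*Proof.* If condition 2 holds, run the reduction of Theorem 6 and report a sample from $\sigma_{\hat v}$.

If it fails for $v$, Lemma 4 gives $p$ with $\underline{\ell'}(p)>\frac12\ell^f_{\rm abs}(v;p)$. Draw $Y\sim p$ and an independent uniform sign $\zeta$. Set $Z_i=v_i$ when $v_i\ne0$, and $Z_i=\zeta Y_i$ when $v_i=0$. Each $Z_i$ is independent of $Y$, so this is a mask of order $1$.

The mistake set of $Z$ is $W$ when $\zeta=1$, and $W\cup A$ when $\zeta=-1$. Hence $\mathbb E\,\ell^f(Z,Y)=\frac12\ell^f_{\rm abs}(v;p)$, and Theorem 8 applies with $\gamma>0$. ∎

The structured abstain loss is thus determined by the learning problem, with no reference to convexity. Even its price for abstaining cannot be raised. For $\beta\in[0,1]$, let $\ell_\beta(v,y)=(1-\beta)f(W)+\beta f(W\cup A)$, so that $\ell_{1/2}=\frac12\ell^f_{\rm abs}$.

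**Corollary 10.** *If $f\in\mathcal F_k$ is not modular, then $\ell_\beta$ competes with $\ell^f$ at order $1$ if and only if $\beta\le1/2$.*

## 5 Constructing an optimal link for $\ell^f$

We now forbid abstention. By Theorem 9, it remains to find the best way to replace an abstain report with a full prediction. For nonzero $f\in\mathcal F_k$, define
$$\rho(f)=\max_{A:\,f(A)>0}\frac{2\bar f_A}{f(A)}.$$
By eq. (2), $\rho(f)\ge1$, with equality exactly when $f$ is modular. Monotonicity and $f(\varnothing)=0$ give $\rho(f)\le2-2^{1-k}$, which $f_{0\text{-}1}$ attains.

**Lemma 11.** *Let $\sigma_v$ replace the zeros of $v$ by independent uniform signs. Then $\ell^f(\sigma_v,y)\le\frac{\rho(f)}2\,\ell^f_{\rm abs}(v,y)$ for all nonzero $f\in\mathcal F_k$ and all $v,y$.*

*Proof.* The mistake set of $\sigma_v$ is $W\cup S$, with $S$ a uniform subset of $A$. Let $U$ be an independent uniform subset of $W$, and put $S'=A\setminus S$ and $U'=W\setminus U$. Submodularity gives
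$$f(W\cup S)-f(W)\le f(U\cup S)-f(U),$$
$$f(W\cup S')-f(W)\le f(U'\cup S')-f(U').$$
Add these inequalities and use $f(W)\le f(U)+f(U')$. Both $U\cup S$ and $U'\cup S'$ are uniform subsets of $W\cup A$, so taking expectations yields
$$2\,\mathbb E f(W\cup S)\le2\bar f_{W\cup A}+f(W)\le\rho(f)\big(f(W\cup A)+f(W)\big).\qquad∎$$

**Theorem 12.** *Let $f\in\mathcal F_k$ be nonzero. A factor $\alpha$ is achievable for $\ell^f$ at order $1$ if and only if $\alpha\ge\rho(f)$. Every smaller factor requires exponential resources.*

*Proof.* For $\alpha\ge\rho(f)$, Lemma 11 verifies condition 2 of Theorem 9 for $\ell'=\ell^f/\alpha$.

For $\alpha<\rho(f)$, let $A$ attain the maximum. Let $p$ be uniform on the labels that equal $1$ outside $A$, and let $v=\mathbb 1_{[k]\setminus A}$. The mistakes of any $r\in\mathcal Y$ include a uniform subset of $A$. Hence
$$\underline{\ell^f}(p)/\alpha\ge\bar f_A/\alpha>f(A)/2=\tfrac12\ell^f_{\rm abs}(v;p),$$
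and condition 2 fails. ∎

The optimal link thresholds at a random level and then flips fair coins. It does not depend on $f$. When the set function depends on the label, a factor of $2$ is still achievable, since any completion of $v$ errs only within $W\cup A$. For the Jaccard loss we can again find the exact value.

**Proposition 13.** *A factor $\alpha$ is achievable for the Jaccard loss at order $1$ if and only if $\alpha\ge2k/(k+1)$.*

## 6 Convex surrogates are optimal for every loss

### 6.1 The convex envelope of order $t$

We now drop submodularity and allow oracles of any order. For $z\in\mathcal Y$, let $\varphi(z)=\big(\prod_{i\in S}z_i\big)_{1\le|S|\le t}$, and let $P$ be the convex hull of $\varphi(\mathcal Y)$.

**Definition 14.** The *envelope of order $t$* of $\ell:\mathcal Y\times\mathcal Y\to\mathbb R_+$ is the polyhedral convex surrogate on $P$ given by
$$L_t(u,y)=\min\big\{\ell(q,y):q\in\Delta_{\mathcal Y},\ \mathbb E_{z\sim q}\,\varphi(z)=u\big\}.$$

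For $\ell^f$ we have $L_1=\frac12L^f$ on $[-1,1]^k$, since the Lovász extension is the convex closure of a submodular function (Bach, 2013).

**Theorem 15.** *For all $\ell$, all discrete $\ell'$, and $1\le t\le k$, the following are equivalent.*

1. *$\ell'$ competes with $\ell$ at order $t$.*
2. *$\underline{\ell'}(p)\le\underline{L_t}(p)$ for all $p\in\Delta_{\mathcal Y}$.*
3. *There is a randomized link $\psi$ with $\ell'(\psi(u),y)\le L_t(u,y)$ for all $u\in P$ and $y\in\mathcal Y$.*

*When they hold, it suffices to minimize a smoothing of $L_t$ and apply $\psi$. When they fail, exponential resources are required.*

*Proof.* Conditions 2 and 3 are equivalent by Lemma 4. Condition 3 implies condition 1 by a Frank–Wolfe argument, given in §A.3.

Suppose condition 2 fails, so that $L_t(u;p)<\underline{\ell'}(p)$ for some $u$ and $p$. Let $q_y$ attain the minimum defining $L_t(u,y)$. Draw $Y\sim p$ and then $Z\sim q_Y$. All the $q_y$ have the same moments up to degree $t$, and hence the same marginal on any $t$ coordinates. So $(Z,Y)$ is a mask of order $t$ with $\mathbb E\,\ell(Z,Y)=L_t(u;p)$. Theorem 8 now applies with $\gamma>0$. ∎

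The optimal factor at order $t$ is therefore the least $\alpha$, if there is one, with $\underline\ell\le\alpha\underline{L_t}$. Matching Bayes risks characterize embeddings (Finocchiaro et al., 2019), so factor $1$ is achievable exactly when $L_t$ embeds $\ell$. Theorem 15 is a learning counterpart of results equating hardness of approximation with an integrality gap (Raghavendra, 2008; Ene et al., 2013).

### 6.2 Joint training does not remove the factor of two

Call a distribution $\nu$ on subsets of $A$ *$t$-wise uniform* if any $t$ of its membership indicators are independent fair bits. Take $A=[k]$. Flipping a uniform label on a set drawn from $\nu$ gives a mask of order $t$. Under uniform labels, every report in $\mathcal Y$ has risk $\bar f$. Theorem 8 therefore shows, for $f\in\mathcal F_k$, that
$$\text{every factor $\alpha$ achievable at order $t$ satisfies}\quad\alpha\,\mathbb E_\nu f\ge\bar f.\tag{3}$$

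**Corollary 16.** *For $f\in\mathcal F_k$, factor $1$ is achievable at order $t$ if and only if $f$ has degree at most $t$ as a multilinear polynomial.*

Since $f_{0\text{-}1}$ has degree $k$, even joint training of any $k-1$ outputs does not suffice for the 0-1 loss. In the worst case over $f$, no fixed order improves on the Lovász hinge at all.

**Proposition 17.** *For every $t$ and every $\alpha<2$, there are $k>t$, a scaled binary matroid rank function $f\in\mathcal F_k$, and a $t$-wise uniform $\nu$ with $\alpha\,\mathbb E_\nu f<\bar f$. In particular, $\alpha$ is not achievable for $\ell^f$ at order $t$.*

The matroid is that of a Reed–Muller code. Chekuri et al. (2026) use such matroids to show that limited independence fails for submodular maximization, and the dimension count goes back to Smolensky (1987).

### 6.3 The same thresholds for decision stumps

The classes in Theorem 8 are random. The thresholds $\rho(f)$ and $2$ also appear for an explicit class. Let $\mathcal X=\{-1,1\}^{k\times N}$, and let $H_i$ consist of the $N$ stumps $x\mapsto x_{ij}$. A *statistical query* of tolerance $\tau$ returns the mean of a function $\mathcal X\times\mathcal Y\to[-1,1]$ to within $\tau$ (Kearns, 1998).

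**Proposition 18.** *Let $f\in\mathcal F_k$, let $\nu$ be $t$-wise uniform on subsets of $A$ with $t<|A|$, and let $N\ge k$ be prime. For every learner that makes $Q$ statistical queries of tolerance $\tau$ and then outputs a predictor, there are a distribution with $\mathrm{opt}_{\ell^f}\le\mathbb E_\nu f$ and valid answers under which its expected $\ell^f$-risk is at least*
$$\bar f_A-\tau-\frac{(Q+1)2^k}{\tau^2N^{t+1}}.$$

For stumps, the reduction of §3 needs only $kTN$ queries of tolerance $\delta/2$. So for fixed $f$ and accuracy, $O(N)$ queries attain $\rho(f)$. Taking $\nu$ uniform on $\{\varnothing,A\}$ shows that, for non-modular $f$, any smaller factor needs $\Omega(N^2)$ queries at constant tolerance. Taking $\nu$ from Proposition 17 with $t$ large, no learner with $Q,1/\tau\le\mathrm{poly}(k,N,1/\epsilon)$ attains a fixed factor below $2$ for all $k$ and $f$.

## Appendix A. Omitted proofs

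### A.1 Omitted proofs from §3 and §4

**Proof of Lemma 5.** The extension $F_y$ is increasing, so $F_y\le\Phi_y$. Also $F_y(\xi)\le\max_i\xi_i$, whose mean is $\eta^{-1}\sum_{j\le k}1/j\le(1+\ln k)/\eta$.

By eq. (1),
$$F_y(c+b+\xi)-F_y(c+\xi)\le\langle w^y(c+b+\xi),b\rangle.$$
Fix $i$ with $b_i=1$. Every index preceding $i$ in $c+\mathbb 1_{\{i\}}+\xi$ also precedes it in $c+b+\xi$. Submodularity therefore gives $w_i^y(c+b+\xi)\le w_i^y(c+\mathbb 1_{\{i\}}+\xi)$. The density of $\xi_i+1$ is at most $e^\eta$ times that of $\xi_i$, and $w^y_i\ge0$. Hence $\mathbb E\,w^y_i(c+b+\xi)\le e^\eta\bar w^y_i(c)$. Summing over these $i$ proves the claim. ∎

**Proof of Corollary 10.** For $\beta\le1/2$, take $\sigma_v=v$ in Theorem 9.

For $\beta>1/2$, write $\ell_\beta=(2-2\beta)\ell_{1/2}+(2\beta-1)\ell_1$. Let $p$ be uniform and fix $v$, so that $W$ is a uniform subset of $[k]\setminus A$. Then $W\cup A$ has the same law as $[k]\setminus W$, and subadditivity gives $\ell_{1/2}(v;p)\ge f([k])/2$. Monotonicity and eq. (2) give $\ell_1(v;p)\ge\bar f>f([k])/2$. Thus $\underline{\ell_\beta}(p)>f([k])/2=\frac12\ell^f_{\rm abs}(0;p)$, and condition 2 of Theorem 9 fails. ∎

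### A.2 Omitted proofs from §5

**Proof of Proposition 13.** Identify labels with their sets of positive coordinates. The Jaccard loss is $1-s(r,y)$, where $s(r,y)=|r\cap y|/|r\cup y|$ and $s(\varnothing,\varnothing)=1$. We apply Theorem 9 in both directions.

For the lower bound, let $p$ be uniform on the empty set and the $k$ singletons. The scores of any report against these labels sum to $1$, so the Bayes risk is $k/(k+1)$. Since $\frac12\ell^f_{\rm abs}(0;p)=\frac12$, we need $\alpha\ge2k/(k+1)$.

For the upper bound, let $v$ have positive set $R$ and abstain set $A$, with $a=|A|$. If $a=0$, report $v$. Otherwise, let $\sigma_v$ be uniform on the $a+1$ reports $R$ and $R\cup\{i\}$ for $i\in A$.

Fix $y$, and let $s_+=1-f_y(W)$ and $s_-=1-f_y(W\cup A)$. Put $c=|R\cap y|$, $n=|R\cup y|$, $a_1=|A\cap y|$ and $a_0=a-a_1$. If $n>0$, then $s_+=(c+a_1)/n$ and $s_-=c/(n+a_0)$. The scores of the $a+1$ reports sum to
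$$\frac cn+a_1\frac{c+1}n+a_0\frac c{n+1}=s_++a_1\frac cn+a_0\frac c{n+1}\ge s_++a\,s_-.$$
If $n=0$, the sum is $1=s_++a\,s_-$. In both cases,
$$\ell^f(\sigma_v,y)\le\frac{f_y(W)+a\,f_y(W\cup A)}{a+1}\le\frac k{k+1}\,\ell^f_{\rm abs}(v,y).\qquad∎$$

### A.3 Omitted proofs from §6

**Proof that condition 3 implies condition 1 in Theorem 15.** Let $\kappa$ be the number of coordinates of $\varphi$. Each $L_t(\cdot,y)$ is polyhedral on $P$, hence $K$-Lipschitz in the Euclidean norm for some $K=K(\ell,t)$. For $\eta>0$, consider the Moreau envelope
$$M_y(u)=\min_{u'\in P}\Big[L_t(u',y)+\frac{\|u-u'\|^2}{2\eta}\Big].$$
It is convex, and its gradient is $(u-u')/\eta$, where $u'$ is the minimizer. This gradient is $1/\eta$-Lipschitz, and its entries are bounded by $2/\eta$ on $[-1,1]^\kappa$. Also $M_y(\varphi(z))\le\ell(z,y)$.

Let $\Pi$ be the Euclidean projection onto $P$. Since $\|\Pi u-u'\|\le\|u-u'\|$,
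$$L_t(\Pi u,y)\le L_t(u',y)+K\|u-u'\|\le M_y(u)+\eta K^2/2.\tag{4}$$

Start from the function $u^0=0$. In round $s$, draw $n$ fresh examples. For each $S$ with $1\le|S|\le t$, call the oracle with the cost $z\mapsto\partial_SM_y(u^{s-1}(x))\prod_{i\in S}z_i$ on each example $(x,y)$. Let $g^s_S$ be the product of the returned hypotheses, and set $u^s=(1-1/s)u^{s-1}+g^s/s$.

Fix $h^*\in\prod_iH_i$. By Sauer's lemma, the products available for each $S$ realize at most $(n+1)^{td}$ patterns on $n$ points. Symmetrization and the finite class bound therefore give
$$\mathbb E\big\langle\nabla M_Y(u^{s-1}(X)),\,g^s(X)-\varphi(h^*(X))\big\rangle\le\delta,\qquad\delta=O\Big(\frac\kappa\eta\sqrt{\frac{td\log(n+1)}n}\Big).$$
Let $\Delta_s=\mathbb E\big[M_Y(u^s(X))-M_Y(\varphi(h^*(X)))\big]$. Smoothness, convexity and the bound $\|g^s-u^{s-1}\|^2\le4\kappa$ yield
$$s\Delta_s\le(s-1)\Delta_{s-1}+\delta+\frac{2\kappa}{\eta s}.$$
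After $T$ rounds, report a sample from $\psi(\Pi u^T(X))$. Summing over $s$, and using condition 3 and eq. (4), its expected loss is at most
$$\mathrm{opt}_\ell+\delta+\frac{2\kappa(1+\ln T)}{\eta T}+\frac{\eta K^2}2 .$$
This is at most $\mathrm{opt}_\ell+\epsilon$ for $\eta=\Theta(\epsilon)$ and suitable $n,T=\mathrm{poly}(d,1/\epsilon)$. All remaining computations are linear or convex quadratic programs whose dimensions depend only on $\ell$, $\ell'$ and $t$. ∎

**Proof of Corollary 16.** If $f$ has degree at most $t$, then $\ell^f(z,y)$ is affine in $\varphi(z)$. So $L_t(\cdot;p)$ is affine and is minimized at some $\varphi(z)$. Hence $\underline{L_t}=\underline{\ell^f}$, and Theorem 15 applies.

Otherwise, there is $U$ with $|U|>t$ and $\hat f(U)=2^{-k}\sum_Sf(S)(-1)^{|S\cap U|}\ne0$. The distribution
$$\nu(S)=2^{-k}\big(1-\operatorname{sign}(\hat f(U))(-1)^{|S\cap U|}\big)$$
is $t$-wise uniform and has $\mathbb E_\nu f=\bar f-|\hat f(U)|$. Now apply eq. (3). ∎

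**Proof of Proposition 17.** Let $n$ be odd and $k=2^n$, and identify $[k]$ with $\mathbb F_2^n$. Let $V_j$ be the space of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $j$. Put $r=(n-1)/2$, so that $\dim V_r=k/2$. Define $f(S)=\frac2k\dim(V_r|_S)$.

Let $\nu$ be the law of $S=\{g=1\}$ for uniform $g\in V_t$. Given $t$ distinct points, a product of $t-1$ affine functions takes the value $1$ at any chosen one and $0$ at the others. Evaluation on these points is therefore surjective, so $\nu$ is $t$-wise uniform.

The spaces $gV_r$ and $(1+g)V_r$ have disjoint supports and lie in $V_{r+t}$. Their dimensions are those of $V_r|_S$ and $V_r|_{[k]\setminus S}$. Since $\binom nj\le2^n/\sqrt n$,
$$f(S)+f([k]\setminus S)\le\tfrac2k\dim V_{r+t}\le1+2t/\sqrt n .$$
As $g$ and $1+g$ have the same law, $\mathbb E_\nu f\le\frac12+t/\sqrt n$.

It remains to show that $\bar f\to1$ as $n\to\infty$. Kudekar et al. (2017) prove the following for Reed–Muller codes of rate $1/2$ and growing length. If each coordinate is kept independently with a fixed probability $q>1/2$, then the expected fraction of coordinates not determined by the kept ones tends to $0$.

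The subspace of $V_r$ vanishing on the kept set $S_q$ is supported on the undetermined coordinates. Hence $\mathbb E f(S_q)\to1$. Thinning $S_q$ to a uniform subset of $[k]$ removes $(q-\frac12)k$ points on average, and each removal lowers $f$ by at most $2/k$. Thus $\liminf\bar f\ge2-2q$. Letting $q\downarrow1/2$ completes the proof. ∎

**Proof of Proposition 18.** We use the orthogonality method of Blum et al. (1994). Under $\mathcal D_0$, let $x$ be uniform, let $y_i=x_{i1}$ for $i\notin A$, and let $y_A$ be uniform and independent of $x$. Every predictor has risk at least $\bar f_A$ under $\mathcal D_0$.

For $J\in[N]^k$, define $\mathcal D_J$ in the same way, except that $y_A$ is $(x_{iJ_i})_{i\in A}$ flipped on a set drawn from $\nu$. Then $\mathrm{opt}_{\ell^f}\le\mathbb E_\nu f$ under $\mathcal D_J$. Its density with respect to $\mathcal D_0$ is $1+R_J$, where
$$R_J=\sum_{U\subseteq A,\ |U|>t}\mathbb E_{S\sim\nu}\big[(-1)^{|S\cap U|}\big]\prod_{i\in U}y_i\,x_{iJ_i}.$$

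Let $J$ range over the evaluations, at $k$ distinct points, of the $N^{t+1}$ polynomials over $\mathbb F_N$ of degree at most $t$. Any two agree in at most $t$ places. The functions $R_J$ are therefore orthogonal in $L^2(\mathcal D_0)$, and $\|R_J\|^2\le2^k$. By Bessel's inequality, the mean of a fixed query differs by more than $\tau$ between $\mathcal D_0$ and $\mathcal D_J$ for at most $2^k/\tau^2$ values of $J$.

Answer each query with its $\mathcal D_0$-mean whenever that answer is valid, and with its true mean otherwise. Fix the learner's coins and consider its run on the $\mathcal D_0$-means. Treat the loss of its final predictor as one more query. For all but $(Q+1)2^k/\tau^2$ values of $J$, the run on $\mathcal D_J$ is identical, and its risk is at least $\bar f_A-\tau$. Averaging over the coins and over $J$ proves the claim. ∎
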